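# Minimax Estimation of Linear Spectral Functionals over Convex Classes of Continuous-Time Stationary Models

Claude

*Autonomous unpublished manuscript*

**Abstract** A real stationary Gaussian process is observed on $[0,T]$. A continuous linear functional of its spectral measure is to be estimated over a convex, weakly compact class. We assume that, uniformly over the class, the masses of two frequency intervals of length $1/T$ differ at most by a factor polynomial in their distance, measured in units of $1/T$. This weakening of the Muckenhoupt condition admits poles and zeros at unknown frequencies and requires no smoothness. We prove that, for every $T$, the minimax root mean square risk equals the two-point modulus of continuity, up to a factor depending only on the two constants in this assumption. This is a spectral counterpart of the theorems of Ibragimov–Khas'minskii and Donoho–Liu. It gives a necessary and sufficient condition for $\sqrt T$-estimability over such classes. Unlike in those theorems, estimators linear in the empirical quantity, here the periodogram, can miss the optimal rate by a power of $T$. Our estimator selects a quadratic form from the odd part of the path and applies it to the independent even part. For general convex classes of Gaussian covariance matrices the corresponding statement is false.

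**Keywords** Minimax risk · Spectral functionals · Continuous-time stationary process · Modulus of continuity · Singularities · Oracle inequality

**Mathematics Subject Classification** 62M15 · 62G05 · 62C20 · 60G10

## 1 Introduction

### 1.1 The Problem and Objectives

Efficient estimators of spectral functionals of Gaussian processes were constructed by Has'minskii and Ibragimov [12] in discrete time and by Ginovyan [8, 9] in continuous time. Here we ask how accurately a given linear functional can be estimated over a given class of spectra, whether or not the problem is regular.

*The problem.* Let $X$ be a real, centered, mean square continuous stationary Gaussian process with covariance $r(t)=\int e^{it\lambda}\mu(d\lambda)$. The spectral measure $\mu$ is an unknown element of a class $\Theta$. The data are the values of $X$ on $[0,T]$, and their law on $L^2[0,T]$ is denoted by $\mathbb P_{T,\mu}$. For a linear functional $\Phi$ we seek the order of the minimax risk $\Delta_T$, defined by

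$$\Delta_T^2=\inf_{\widehat\Phi}\ \sup_{\mu\in\Theta}\ \mathbb E_\mu\big(\widehat\Phi-\Phi(\mu)\big)^2. \tag{1.1}$$

The infimum is over all estimators.

This question is raised in Ginovyan [9], Sect. 3.2, and that paper gives two partial answers. If $\Phi(f)=\int fg$, the density $f$ is smooth enough and $\|fg\|_2$ is bounded, then the averaged periodogram is efficient. Outside this regular case, rates are given over $L^p$-Hölder classes for the least favorable functional of unit norm. The risk of an individual functional over a general class is left undetermined.

For other basic models the answer is known. In Gaussian white noise, the minimax risk of a linear functional over a convex class is, up to a constant, the difficulty of the hardest pair of parameters (Ibragimov and Khas'minskii [13], Donoho [3]). Donoho and Liu [4] established this principle for density estimation. Juditsky and Nemirovski [14] and Polyanskiy and Wu [17] gave nonasymptotic versions, which include certain exponential families. In these models an affine estimator is nearly minimax. The reason is that the standard deviation of a linear statistic is concave in the parameter, so that a minimax theorem applies.

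In the spectral model the variance is quadratic in $\mu$, and this argument breaks down. The bounds for Gaussian covariances in [15] use a common majorant of all the covariances, which can be much too large when the poles are unknown. The white noise approximation of Golubev, Nussbaum and Zhou [10] is for discrete time, and needs smoothness above $1/2$ and densities bounded away from zero and infinity. To our knowledge, the two-point principle has not been established for spectral functionals.

Under the assumptions of Sect. 1.2 we do the following.

- We prove that $\Delta_T$ has the order of the two-point modulus, for every class, functional and $T$ (Theorem 3.1).
- We reduce the computation of the rate to a weighted approximation problem for entire functions. This characterizes $\sqrt T$-estimability (Theorem 3.2).
- We construct an estimator that adapts to the unknown spectrum at a constant cost, however many quadratic statistics it chooses from (Theorem 3.3).
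- We give a long-memory class on which all quadratic estimators, including all averaged periodograms, have a slower rate (Theorem 3.4).

We also show that the principle can fail by a factor $\sqrt n$ for convex classes of $2n$-dimensional Gaussian covariances (Theorem 3.5). Thus it does not follow from convexity and normality alone.

### 1.2 The Model

A spectral measure is a finite, nonnegative, symmetric measure on $\mathbb R$. We identify a density with the measure it defines. The local average of $\mu$ at the resolution of the data is

$$f_T(\lambda)=T\,\mu\Big(\Big[\lambda-\tfrac1{2T},\ \lambda+\tfrac1{2T}\Big]\Big).$$

**Definition 1.1** Let $K\ge1$ and $N\ge0$. A nonzero spectral measure belongs to $\mathcal M_T(K,N)$ if

$$f_T(\lambda)\le K\,(1+T|\lambda-\lambda'|)^N f_T(\lambda')\qquad\text{for all }\lambda,\lambda'\in\mathbb R. \tag{1.2}$$

The set $\mathcal M_T(K,N)$ is closed under addition and under multiplication by positive numbers.

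*Remark 1.1* A weight $w$ is called doubling if $\int_{2J}w\le C\int_Jw$ for all intervals $J$, where $2J$ is the concentric interval of twice the length. Every weight satisfying the Muckenhoupt condition $(A_2)$, which is used in [9], is doubling. Suppose that $w$ is even and doubling, $m\ge0$, and

$$f(\lambda)=w(\lambda)(1+\lambda^2)^{-m}$$

is integrable. Iterating the doubling inequality shows that $f\in\mathcal M_T(K,N)$ for all $T\ge1$, where $K$ and $N$ depend only on $m$ and the doubling constant. This covers integrable power poles and power zeros of any order, at unknown frequencies. Some damping factor is needed, since a doubling weight on $\mathbb R$ is never integrable.

**Assumption 1.1** The class $\Theta$ is nonempty, convex, and compact for weak convergence of measures. The functional $\Phi:\Theta\to\mathbb R$ is affine and continuous.

**Assumption 1.2** $\Theta\subset\mathcal M_T(K,N)$.

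*Remark 1.2* Let $1<p<\infty$, and let $\Theta$ be a closed, bounded, convex set of spectral densities in $L^p$ with uniformly small tails in $L^1$. Then Assumption 1.1 holds for $\Phi(f)=\int fg$ with any $g\in L^{p/(p-1)}$.

Section 2 introduces the modulus, the quadratic estimators and the splitting of the path. The results are stated in Sect. 3 and proved in Sect. 4. Unless otherwise indicated, $C$ and $c$ are positive constants depending only on $K$ and $N$, and $a\asymp b$ means $cb\le a\le Cb$.

## 2 Preliminary Results

### 2.1 The Two-Point Lower Bound

**Definition 2.1** The *modulus of continuity* of $\Phi$ over $\Theta$ is

$$\omega_T=\sup\Big\{|\Phi(\mu_1)-\Phi(\mu_0)|:\ \mu_0,\mu_1\in\Theta,\ \ \mathrm{TV}(\mathbb P_{T,\mu_0},\mathbb P_{T,\mu_1})\le\tfrac12\Big\},$$

where $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**Proposition 2.1** $\Delta_T\ge\omega_T/\sqrt8$.

This is Le Cam's bound. The squared errors at $\mu_0$ and $\mu_1$ add up to at least $\frac12|\Phi(\mu_1)-\Phi(\mu_0)|^2$. One integrates this inequality against the minimum of the two laws, which has mass at least $1/2$.

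### 2.2 Quadratic Estimators

Replacing $X(t)$ by $X(T(t+\frac12))$ reduces the problem to the observation interval $I=(-\frac12,\frac12)$ and to $T=1$. We use this normalization whenever $T$ is not displayed. For the rescaled measure put

$$s(x)=\mu([x-\tfrac12,x+\tfrac12]),\qquad \langle x\rangle=1+|x|.$$

In the original variables $s(x)=f_T(x/T)/T$. The function $s$ is even, positive and integrable, and (1.2) reads

$$s(x)\le K\langle x-y\rangle^N s(y). \tag{2.1}$$

Let $\mathcal Q$ be the space of real kernels $q\in C_c^\infty(I^2)$ with $q(t,u)=q(u,t)$. Define

$$X[q]=\iint q(t,u)X(t)X(u)\,dt\,du,\qquad \widehat q(x,y)=\iint q(t,u)e^{i(tx+uy)}\,dt\,du .$$

The *lag profile* of $q$ is $a_q(v)=\int q(u+v,u)\,du$. It is even and belongs to $C_c^\infty(-1,1)$. Its Fourier transform $g_q(x)=\widehat q(x,-x)$ is the *symbol* of $q$. We have

$$\mathbb E_\mu X[q]=\int g_q\,d\mu,\qquad \operatorname{Var}_\mu X[q]=2\|q\|_\mu^2,\qquad \|q\|_\mu^2:=\iint|\widehat q|^2\,d\mu\,d\mu .$$

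For a function $w\ge0$, the notation $\|q\|_w$ refers to the measure $w(x)\,dx$.

For a bounded function $g$, let $[\tau(g)-b(g),\ \tau(g)+b(g)]$ be the smallest closed interval containing the numbers $\Phi(\mu)-\int g\,d\mu$, $\mu\in\Theta$. Write $b(q)=b(g_q)$ and $\tau(q)=\tau(g_q)$. Then $b$ is convex, and $b(q)$ is the maximal bias of $\tau(q)+X[q]$. No other additive constant gives a smaller maximal bias.

Let $\Delta_T^*$ be the risk (1.1) when only the *quadratic estimators* $\mathrm{const}+X[q]$ are allowed. Up to absolute constants,

$$\Delta_T^*\asymp\inf_{q\in\mathcal Q}\ \sup_{\mu\in\Theta}\ \{b(q)+\|q\|_\mu\}. \tag{2.2}$$

*Remark 2.1* Under Assumption 1.1 the covariance functions are uniformly bounded and equicontinuous. Cutting off and mollifying $X$ therefore shows that, for any bounded operator $A$ on $L^2(I)$, the statistic $(AX,X)$ is a mean square limit of statistics $X[q]$, uniformly on $\Theta$. So $\Delta^*_T$ also bounds from below the maximal risk of averaged periodograms, tapered or not.

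### 2.3 Splitting the Observation

Put

$$X^e(t)=\tfrac12(X(t)+X(-t)),\qquad X^o(t)=\tfrac12(X(t)-X(-t)),\qquad t\in I.$$

Since $r$ is even, $\mathbb E X^e(t)X^o(u)=0$. Hence $X^e$ and $X^o$ are independent, whatever $\mu$ is. This decomposition is classical in prediction theory (see Dym and McKean [5]). We use it as an exact substitute for sample splitting.

Call a kernel *doubly even* if it is even in each variable. For such a kernel $X[q]$ is a function of $X^e$. The following result says that restricting attention to these kernels costs only a constant factor.

**Proposition 2.2** *There is a linear map $q\mapsto q^\sharp$ from $\mathcal Q$ to its doubly even kernels, not depending on $\mu$, such that $g_{q^\sharp}=g_q$ and $\|q^\sharp\|_\mu\le C\|q\|_\mu$ for every spectral measure $\mu$ satisfying (2.1).*

## 3 Main Results

### 3.1 The Order of the Minimax Risk

**Theorem 3.1** *Under Assumptions 1.1 and 1.2,*

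$$\omega_T/\sqrt8\ \le\ \Delta_T\ \le\ C\,\omega_T .$$

*The constant $C$ depends only on $K$ and $N$, and not on $T$, $\Theta$ or $\Phi$.*

Deep zeros and spectral gaps may be allowed if one member of the class fills them.

**Corollary 3.1** *Theorem 3.1 remains true if Assumption 1.2 is replaced by the following condition: there is $\mu_*\in\Theta$ such that $\mu+\mu_*\in\mathcal M_T(K,N)$ for all $\mu\in\Theta$.*

In continuous time the modulus can vanish for finite $T$. For linear functionals on our classes, microergodicity (see Stein [18]) then implies exact recovery.

**Corollary 3.2** *Let Assumptions 1.1 and 1.2 hold. Suppose that $\mathbb P_{T,\mu_0}\perp\mathbb P_{T,\mu_1}$ whenever $\Phi(\mu_0)\ne\Phi(\mu_1)$. Then there is one statistic that equals $\Phi(\mu)$ almost surely under every $\mu\in\Theta$.*

We next give an analytic form of the risk. Let $\mathcal E_T$ be the space of Fourier transforms of real even functions in $C_c^\infty(-T,T)$. Put

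$$V_T(g,\mu)=b(g)+T^{-1/2}\|gf_T\|_2,$$

$$\kappa_T=\sup_{\mu\in\Theta}\inf_{g\in\mathcal E_T}V_T(g,\mu),\qquad \kappa_T^*=\inf_{g\in\mathcal E_T}\sup_{\mu\in\Theta}V_T(g,\mu).$$

**Theorem 3.2** *Under Assumptions 1.1 and 1.2,*

$$c\,\kappa_T\le\Delta_T\le C\kappa_{T/2},\qquad c\,\kappa^*_T\le\Delta^*_T\le C\kappa^*_{T/2}.$$

*In particular, suppose that the assumptions hold for all $T\ge1$ with the same $K$ and $N$. Then $\Delta_T=O(T^{-1/2})$ if and only if there is $M<\infty$ such that, for all large $T$ and every $\mu\in\Theta$, some $g\in\mathcal E_T$ satisfies*

$$b(g)\le MT^{-1/2},\qquad \|gf_T\|_2\le M. \tag{3.1}$$

The function $g$ in (3.1) is allowed to depend on the unknown $\mu$. The two risks $\Delta_T$ and $\Delta_T^*$ thus correspond to the two orders of the supremum and the infimum.

*Remark 3.1* We do not claim sharp constants. Condition (1.2) excludes isolated spectral lines and arbitrarily high narrow peaks. In particular, the full Hölder classes in Theorem 3.3 of [9] are covered only after a restriction such as that of Remark 1.1. We do not know whether Theorem 3.1 holds under Assumption 1.1 alone.

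### 3.2 An Estimator Attaining the Bound

Fix an even function $\eta\ge0$ in $C_c^\infty(-\frac14,\frac14)$ with $\int\eta=1$, and put $\psi=\widehat\eta$. The tapered sine transform

$$Z(x)=\int\eta(t)\sin(xt)X(t)\,dt$$

is a function of $X^o$. Let $D=D(K,N)$ be the constant chosen in Lemma 4.3 below. For $j=0,1,\dots$ put

$$B_j=\{x:\ 9jD\le|x|<9(j+1)D\},\qquad W_j=\sum_{l=9j+1}^{9j+9}Z(lD)^2 .$$

Let $W$ be the function equal to $W_j$ on $B_j$. This pilot uses nine squares per band and is not consistent.

Given a finite-dimensional subspace $\mathcal L\subset\mathcal Q$, define

$$q_W=\operatorname*{arg\,min}_{q\in\mathcal L^\sharp}\ \{b(q)^2+\|q\|_W^2\},\qquad \widehat\Phi=\tau(q_W)+X[q_W], \tag{3.2}$$

where $\mathcal L^\sharp=\{q^\sharp:q\in\mathcal L\}$.

**Theorem 3.3** *Let Assumption 1.2 hold, and let $\Phi(\mu)$ and $\mu(\mathbb R)$ be bounded on $\Theta$. Then the estimator (3.2) satisfies, for every $\mu\in\Theta$,*

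$$\mathbb E_\mu\big(\widehat\Phi-\Phi(\mu)\big)^2\le C\min_{q\in\mathcal L}\ \{b(q)^2+\|q\|_\mu^2\}.$$

*The constant $C$ depends only on $K$ and $N$. In particular, it does not depend on $\dim\mathcal L$.*

*Remark 3.2* There are infinitely many noisy weights $W_j$, so the minimizer might be expected to concentrate on bands where $W_j$ is small by chance. Lemma 4.5 rules this out. It is a dimension-free relative of a fact about weighted least squares: weights estimated from a sufficient, fixed number of replicates inflate the variance only by a constant (Fuller and Rao [7], Carroll and Cline [2]).

### 3.3 Two Counterexamples

Fix $\gamma\in(\frac12,1)$. For a symmetric probability measure $\nu$ on $\mathbb R/\pi\mathbb Z$ and $\theta\in[0,1]$, put

$$p_\nu(\lambda)=\int|\sin(\lambda-z)|^{-\gamma}\,\nu(dz),\qquad f_{\theta,\nu}(\lambda)=\frac{p_\nu(\lambda)+\theta\,\mathbf 1_{[-1,1]}(\lambda)}{1+\lambda^2}.$$

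Here $\theta$ is the strength of a signal in a known band. The background is a filtered periodic spectrum with an unknown mixture of poles.

**Theorem 3.4** *The class of all $f_{\theta,\nu}$ and the functional $\Phi(f_{\theta,\nu})=\theta$ satisfy Assumptions 1.1 and 1.2 for all $T\ge1$, with fixed $K$ and $N$. As $T\to\infty$,*

$$\Delta_T\asymp T^{-1/2},\qquad \Delta_T^*\asymp T^{-(1-\gamma)},$$

*with constants depending on $\gamma$.*

Thus the near-optimality of affine rules in [3, 13, 14] has no analog here, although the class is convex and the functional is linear. A related failure of quadratic rules, for quadratic functionals in white noise, was found by Cai and Low [1].

**Theorem 3.5** *Observe one centered Gaussian vector in $\mathbb R^n\oplus\mathbb R^n$ with covariance*

$$\Sigma(t,S)=\big((1+t)\mathrm{Id}+nS\big)\oplus\big(\mathrm{Id}+nS\big),\qquad t\in[0,1],\quad S\succeq0,\quad \operatorname{tr}S\le1 .$$

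*These matrices form a compact convex set on which $t$ is an affine functional. As $n\to\infty$, the modulus of $t$ is $O(n^{-1/2})$, while its minimax risk stays bounded away from zero.*

## 4 Proofs

### 4.1 Auxiliary Results

In this subsection $T=1$, and $\mu$ satisfies (2.1). Since $\psi$ is a nonzero Schwartz function,

$$\int\psi(x-z)^2s(z)\,dz\asymp s(x). \tag{4.1}$$

Part (b) of the first lemma is a weighted form of a standard sampling inequality (cf. Gröchenig [11], Mastroianni and Totik [16]).

**Lemma 4.1** *Let $F=\widehat\varphi$, where $\varphi\in C_c^\infty(-1,1)$ is complex-valued.*

(a) *For $k=1,2$ and all $y$, we have $|F(y)|^2s(y)^k\le C\int|F|^2s^k\,dx$.*

(b) *If $\varphi\in C_c^\infty(I)$, then $\int|F|^2d\mu\asymp\int|F|^2s\,dx$.*

(c) *For $q\in\mathcal Q$, we have $\|q\|_\mu\asymp\|q\|_s$ and $\|g_qs\|_2\le C\|q\|_s$.*

*Proof* (a) We have $F=F*\phi$ for a fixed Schwartz function $\phi$. Hence

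$$|F(y)|^2\le\|\phi\|_1\int|F(x)|^2|\phi(y-x)|\,dx .$$

By (2.1), $s(y)^k|\phi(y-x)|\le Cs(x)^k$, and (a) follows.

(b) Let $J_j=[j-\frac12,j+\frac12]$, $j\in\mathbb Z$. Let $\pi_j=\mu|_{J_j}/s(j)$, a probability measure, and let $\bar\pi=\sum_j\pi_j$. Consider the Fourier transform $G$ of a smooth function supported in $[-\frac34,\frac34]$. For $x,x'\in J_j$ we have $|G(x)-G(x')|\le\|G'\|_{L^2(J_j)}$. Therefore

$$\big|\,\|G\|_{L^2(\pi_j)}-\|G\|_{L^2(J_j)}\big|\le\|G'\|_{L^2(J_j)} .$$

By Plancherel's theorem $\|G'\|_2\le\frac34\|G\|_2$. The triangle inequality in $\ell^2$ gives

$$\tfrac14\|G\|_2\le\|G\|_{L^2(\bar\pi)}\le\tfrac74\|G\|_2 .$$

Apply this to $G(x)=F(x)\psi(x-z)$. Square, multiply by $s(z)$ and integrate in $z$. By (4.1),

$$\int|F|^2s\,d\bar\pi\asymp\int|F|^2s\,dx .$$

Finally $s\,d\bar\pi\asymp d\mu$, because $s\asymp s(j)$ on $J_j$ and every point lies in one or two of the intervals $J_j$.

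(c) For the first assertion, apply (b) to $\widehat q$ in each variable in turn. For the second, apply (a) with $k=1$ to $\widehat q(x,\cdot)$ at $y=-x$. Then multiply by $s(x)$ and integrate in $x$. □

**Lemma 4.2** *Let $a$ be real, even, smooth and supported in $[-\frac34,\frac34]$, and let $g=\widehat a$. Define*

$$\begin{aligned}(\mathcal Sa)(t,u)={}&2a(t-u)\eta(t+u)+2a(t+u)\eta(t-u)\\&-2g(0)\,\eta(t-u)\eta(t+u).\end{aligned}$$

*Then $\mathcal Sa$ is a doubly even element of $\mathcal Q$ with symbol $g$, and $\|\mathcal Sa\|_s\le C\|gs\|_2$.*

*Proof* The symmetries are immediate. The support is a compact subset of $I^2$, because

$$|t-u|+|t+u|=2\max(|t|,|u|). \tag{4.2}$$

With $\alpha=(x-y)/2$ and $\beta=(x+y)/2$, a change of variables gives

$$\widehat{\mathcal Sa}(x,y)=g(\alpha)\psi(\beta)+g(\beta)\psi(\alpha)-g(0)\psi(\alpha)\psi(\beta).$$

Since $\psi(0)=1$, this equals $g(x)$ at $y=-x$.

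By (2.1) and the evenness of $s$, we have $s(x)s(y)\le K^2\langle\beta\rangle^{2N}s(\alpha)^2$. So the first term has norm at most $C\|gs\|_2$ in $L^2(s(x)s(y)\,dx\,dy)$. The second term is a reflection of the first. The third has norm at most $C|g(0)|s(0)$, which is at most $C\|gs\|_2$ by Lemma 4.1(a). □

*Proof of Proposition 2.2* Fix a smooth even function $\chi$ with $\chi(v)=0$ for $|v|\le\frac12$ and $\chi(v)=1$ for $|v|\ge\frac34$. Put $q_1(t,u)=\chi(t-u)q(t,u)$.

On $I^2$ the multiplier $\chi(t-u)$ agrees with a fixed function in $C_c^\infty(\mathbb R^2)$. Hence $\widehat q_1$ is the convolution of $\widehat q$ with a fixed Schwartz function. By (2.1), translation by $(x',y')$ has norm at most $K\langle x'\rangle^{N/2}\langle y'\rangle^{N/2}$ in $L^2(s(x)s(y)\,dx\,dy)$. It follows that $\|q_1\|_s\le C\|q\|_s$.

The kernel

$$q_2(t,u)=\tfrac12\big[q_1(t,u)+q_1(-t,-u)+q_1(t,-u)+q_1(-t,u)\big]$$

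belongs to $\mathcal Q$, is doubly even, and satisfies $\|q_2\|_s\le C\|q\|_s$. Its first two terms together have lag profile $\chi a_q$. The last two are supported where $|t+u|\ge\frac12$, and there $|t-u|\le\frac12$ by (4.2).

Consequently $a=a_q-a_{q_2}$ is supported in $[-\frac34,\frac34]$. By Lemma 4.1(c), $\|\widehat a\,s\|_2\le C\|q\|_s$. Put $q^\sharp=q_2+\mathcal Sa$. Lemmas 4.2 and 4.1(c) give the assertion. □

Let $\sigma_j=s(9jD)$, and let $Y_j\in\mathbb R^9$ be the vector with coordinates $\sigma_j^{-1/2}Z(lD)$, $9j<l\le9j+9$. Thus $W_j=\sigma_j|Y_j|^2$.

**Lemma 4.3** *The constant $D=D(K,N)\ge1$ can be chosen so that the following assertions hold.*

(a) *Given $(Y_i)_{i\ne j}$, the vector $Y_j$ is Gaussian with covariance between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$.*

(b) *The function $W$ is almost surely positive and bounded, and $\mathbb E\|q\|_W^2\le C\|q\|_s^2$ for every fixed $q\in\mathcal Q$.*

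*Proof* Put $G(x,y)=\int\psi(\lambda-x)\psi(\lambda-y)\,\mu(d\lambda)$. Since $\psi$ and $\mu$ are even,

$$\mathbb EZ(x)Z(y)=\tfrac12\big[G(x,y)-G(x,-y)\big].$$

Lemma 4.1(b) and (4.1) give $G(x,x)\asymp s(x)$. By (2.1),

$$\mu(J_j)=s(j)\le K\langle j-x\rangle^{N/2}\langle j-y\rangle^{N/2}\sqrt{s(x)s(y)} .$$

The rapid decay of $\psi$ then yields

$$\frac{|G(x,y)|}{\sqrt{s(x)s(y)}}\le C\sum_j\langle j-x\rangle^{-2}\langle j-y\rangle^{-2}\le C\langle x-y\rangle^{-2}.$$

Consider the covariance matrix of the variables $Z(lD)/\sqrt{s(lD)}$, $l\ge1$. It is the sum of a diagonal matrix with entries in $[c,C]$ and a symmetric matrix whose absolute row sums are at most $CD^{-2}$. These constants do not depend on $D$. Fix $D$ so large that the covariance matrix lies between two positive multiples of the identity.

With $D$ fixed, $s\asymp\sigma_j$ on the closure of $B_j$. So the joint covariance of all the $Y_j$ also lies between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$. For a unit vector $v\in\mathbb R^9$, the conditional variance of $v\cdot Y_j$ is the infimum of the variances of $v\cdot Y_j-U$, where $U$ runs over finite linear combinations of the coordinates of the other blocks. It therefore lies in $[c,C]$. This proves (a).

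For (b), note that $W_j>0$ almost surely and that $\mathbb E\sum_jW_j\le C\sum_j\sigma_j\le C\int s<\infty$. Also $\mathbb EW_iW_j\le C\sigma_i\sigma_j$ by the Cauchy–Schwarz inequality. This gives the bound on $\mathbb E\|q\|_W^2$. □

By (b), the objective in (3.2) is almost surely continuous, strictly convex and coercive. Its minimizer is unique and depends continuously on the matrix of $\|\cdot\|_W^2$ in a basis of $\mathcal L^\sharp$. Hence $q_W$ is a measurable function of $X^o$.

**Lemma 4.4** *Let $\Psi$ be a convex function on a linear space. Let $P$ and $P'$ be nonnegative quadratic forms with $P\le P'\le\Lambda P$, where $\Lambda\ge1$. Suppose that $q$ minimizes $\Psi+P$ and that $q'$ minimizes $\Psi+P'$. Then each of the numbers $P(q)$ and $P'(q')$ is at most $4\Lambda$ times the other.*

*Proof* Use the same letters for the associated bilinear forms. Optimality along the segment from $q$ to $q'$ gives

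$$\Psi(q')-\Psi(q)+2P(q,q'-q)\ge0,\qquad \Psi(q)-\Psi(q')+2P'(q',q-q')\ge0 .$$

Adding these inequalities and applying the Cauchy–Schwarz inequality, we get

$$P(q)+P'(q')\le P(q,q')+P'(q,q')\le2\sqrt{\Lambda}\,\sqrt{P(q)P'(q')} .$$

Both bounds follow. □

**Lemma 4.5** $\mathbb E\|q_W\|_s^2\le C\,\mathbb E\|q_W\|_W^2$.

*Proof* Put

$$e_{ij}(q)=\iint_{B_i\times B_j}|\widehat q|^2\,dx\,dy,\qquad \xi_j=|Y_j|^2,\qquad H_j=\sum_iW_iW_j\,e_{ij}(q_W).$$

Then $e_{ij}=e_{ji}$ and $\|q_W\|_W^2=\sum_jH_j$. Since

$$\sigma_i\sigma_j=\frac{W_iW_j}{\xi_i\xi_j}\le\tfrac12W_iW_j\,(\xi_i^{-2}+\xi_j^{-2}),$$

we have $\|q_W\|_s^2\le C\sum_j\xi_j^{-2}H_j$. It therefore suffices to prove, for each $j$, that

$$\mathbb E\,\xi_j^{-2}H_j\le C\,\mathbb EH_j. \tag{4.3}$$

Fix $j$ and condition on $(Y_i)_{i\ne j}$. Write $\mathbb E'$ for the conditional expectation. For $\xi>0$, let $q_\xi$ and $H(\xi)$ be the values of $q_W$ and $H_j$ when $W_j$ is set equal to $\sigma_j\xi$. The only part of the objective (3.2) that depends on $\xi$ is the quadratic form

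$$P_\xi=2\xi\sigma_j\sum_{i\ne j}W_ie_{ij}+\xi^2\sigma_j^2e_{jj}.$$

The remaining part is convex. We have $H(\xi)\le P_\xi(q_\xi)\le2H(\xi)$. Also $P_\xi\le P_{\xi'}\le(\xi'/\xi)^2P_\xi$ for $\xi\le\xi'$. Lemma 4.4 gives, for all $\xi,\xi'>0$,

$$H(\xi)\le8\max(\xi/\xi',\ \xi'/\xi)^2\,H(\xi'). \tag{4.4}$$

Let $m=\mathbb E'Y_j$, $\bar\xi=1+|m|^2$ and $U=\xi_j/\bar\xi$. We claim that, uniformly in $m$,

$$\mathbb E'U^2+\mathbb E'U^{-4}\le C. \tag{4.5}$$

By Lemma 4.3(a), the conditional density of $Y_j$ is at most $Ce^{-c|y-m|^2}$. This gives the bound on $\mathbb E'U^2$. The function $|y|^{-8}$ is locally integrable in $\mathbb R^9$, which bounds $\mathbb E'U^{-4}$ when $|m|\le1$. When $|m|>1$,

$$\mathbb E'|Y_j|^{-8}\le(2/|m|)^8+Ce^{-c|m|^2}\int_{|y|<|m|/2}|y|^{-8}dy\le C|m|^{-8}.$$

This proves (4.5).

Put $\Lambda=\max(U,U^{-1})^2$. Since $\xi_j^{-2}\le U^{-2}$, the bounds (4.4) and (4.5) give

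$$\mathbb E'\xi_j^{-2}H(\xi_j)\le8H(\bar\xi)\,\mathbb E'(1+U^{-4})\le CH(\bar\xi).$$

In the other direction, (4.4), Jensen's inequality and (4.5) give

$$\mathbb E'H(\xi_j)\ge\tfrac18H(\bar\xi)\,\mathbb E'\Lambda^{-1}\ge\frac{H(\bar\xi)}{8\,\mathbb E'\Lambda}\ge cH(\bar\xi).$$

Combining the two bounds and taking expectations, we obtain (4.3). □

The last lemma uses the duality argument of [3, 14, 17], with the measure that determines the variance held fixed. We use Fan's minimax theorem [6] in the following form. If $F(x,y)$ is affine and continuous in $x$ on a compact convex set, and convex in $y$ on a linear space, then $\inf_y\max_xF=\max_x\inf_yF$.

**Lemma 4.6** *Under Assumptions 1.1 and 1.2, every $\mu\in\Theta$ satisfies*

$$\inf_{q\in\mathcal Q}\{b(q)+\|q\|_\mu\}\le4\omega_T .$$

*Proof* For $(\mu_0,\mu_1)\in\Theta^2$ and $q\in\mathcal Q$, put

$$F(\mu_0,\mu_1;q)=\Phi(\mu_1)-\Phi(\mu_0)-\int g_q\,d(\mu_1-\mu_0)+\tfrac12\|q\|_\mu .$$

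The maximum of $F$ over $\Theta^2$ is $2b(q)+\frac12\|q\|_\mu$. By the minimax theorem, there is a pair $(\mu_0,\mu_1)$ with

$$\inf_qF(\mu_0,\mu_1;q)=\inf_q\{2b(q)+\tfrac12\|q\|_\mu\}\ge0 .$$

Replacing $q$ by its real multiples shows that $|\int g_q\,d(\mu_1-\mu_0)|\le\frac12\|q\|_\mu$ for all $q$. The infimum is then attained at $q=0$, so

$$\inf_q\{2b(q)+\tfrac12\|q\|_\mu\}=\Phi(\mu_1)-\Phi(\mu_0). \tag{4.6}$$

Put $\nu_i=\frac12(\mu+\mu_i)\in\Theta$. Since $\nu_0\ge\mu/2$, we have $\|q\|_\mu\le2\|q\|_{\nu_0}$. Hence

$$\Big|\int g_q\,d(\nu_1-\nu_0)\Big|\le\tfrac12\|q\|_{\nu_0},\qquad q\in\mathcal Q. \tag{4.7}$$

By Lemma 4.1(b), the covariance form of $\nu_0$ is positive definite on $C_c^\infty(I)$. The Gram–Schmidt procedure gives real functions $\varphi_1,\varphi_2,\ldots\in C_c^\infty(I)$, with dense span in $L^2(I)$, such that the variables $\int\varphi_kX$ are independent and standard normal under $\nu_0$.

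Let $\mathrm{Id}+A$ be the covariance matrix of the first $n$ of these variables under $\nu_1$. Taking $q(t,u)=\sum A_{kl}\varphi_k(t)\varphi_l(u)$ in (4.7), we obtain $\|A\|_{HS}\le\frac12$. If $\alpha_k$ are the eigenvalues of $A$, the Kullback–Leibler divergence between the two $n$-dimensional laws is

$$\tfrac12\sum_k\big(\alpha_k-\log(1+\alpha_k)\big)\le\tfrac12\sum_k\alpha_k^2\le\tfrac18 .$$

By Pinsker's inequality their total variation distance is at most $\frac14$. The variables $\int\varphi_kX$ generate the Borel $\sigma$-field of $L^2(I)$. Letting $n\to\infty$ therefore gives $\mathrm{TV}(\mathbb P_{T,\nu_0},\mathbb P_{T,\nu_1})\le\frac14$.

It follows that $\Phi(\mu_1)-\Phi(\mu_0)=2(\Phi(\nu_1)-\Phi(\nu_0))\le2\omega_T$. Together with (4.6), this proves the lemma. □

### 4.2 Proofs of the Theorems

*Proof of Theorem 3.3* Condition on $X^o$. The kernel $q_W$ is then fixed and doubly even, and $X^e$ keeps its unconditional law. So the conditional bias of $\widehat\Phi$ is at most $b(q_W)$ in absolute value, and its conditional variance is $2\|q_W\|_\mu^2$. For every $q\in\mathcal L$,

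$$\begin{aligned}
\mathbb E_\mu(\widehat\Phi-\Phi(\mu))^2&\le\mathbb E_\mu\{b(q_W)^2+2\|q_W\|_\mu^2\}\\
&\le C\,\mathbb E_\mu\{b(q_W)^2+\|q_W\|_W^2\}\\
&\le C\,\{b(q^\sharp)^2+\mathbb E_\mu\|q^\sharp\|_W^2\}\\
&\le C\,\{b(q)^2+\|q\|_\mu^2\}.
\end{aligned}$$

The second line uses Lemmas 4.1(c) and 4.5. The third uses the definition of $q_W$. The last uses Lemmas 4.3(b) and 4.1(c), together with Proposition 2.2. □

*Proof of Theorem 3.1* Put

$$\rho=\sup_{\mu\in\Theta}\inf_{q\in\mathcal Q}\{b(q)+\|q\|_\mu\},$$

and let $\varepsilon>0$. For each $q$, the map $\mu\mapsto\|q\|_\mu$ is weakly continuous. Hence the sets

$$\{\mu\in\Theta:\ b(q)+\|q\|_\mu<\rho+\varepsilon\},\qquad q\in\mathcal Q,$$

form an open cover of $\Theta$. Choose a finite subcover, and let $\mathcal L$ be the span of the corresponding kernels. Theorem 3.3 gives $\Delta_T\le C(\rho+\varepsilon)$. Let $\varepsilon\to0$. By Proposition 2.1 and Lemma 4.6,

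$$\omega_T/\sqrt8\le\Delta_T\le C\rho\le4C\omega_T. \tag{4.8}$$

This proves the theorem. □

*Proof of Corollaries 3.1 and 3.2* For the first corollary, the class $\Theta'=\frac12(\Theta+\mu_*)$ satisfies both assumptions. It is contained in $\Theta$, so its modulus is at most $\omega_T$. Generate an independent process $X_*$ with spectral measure $\mu_*$. Then $(X+X_*)/\sqrt2$ has spectral measure $\mu'=\frac12(\mu+\mu_*)$, and $\Phi(\mu)=2\Phi(\mu')-\Phi(\mu_*)$. Theorem 3.1 for $\Theta'$ gives a randomized estimator of $\Phi(\mu)$ with the required risk. Averaging it over $X_*$ does not increase the risk.

For the second corollary, $\omega_T=0$, and hence $\Delta_T=0$. Choose estimators $\widehat\Phi_n$ with maximal mean square error at most $2^{-n}$. They converge almost surely to $\Phi(\mu)$ under each $\mu\in\Theta$. So $\limsup_n\widehat\Phi_n$ is the required statistic. □

*Proof of Theorem 3.2* The rescaling of Sect. 2.2 replaces $g(\lambda)$ by $g(x/T)$. It maps $\mathcal E_T$ onto $\mathcal E_1$ and turns $T^{-1/2}\|gf_T\|_2$ into $\|gs\|_2$.

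By Lemma 4.1(c), each kernel $q$ therefore yields a function $g\in\mathcal E_T$, its symbol, such that for all $\mu\in\Theta$

$$V_T(g,\mu)\le C\{b(q)+\|q\|_\mu\}.$$

Conversely, by Lemmas 4.2 and 4.1(c), each $g\in\mathcal E_{T/2}$ yields a kernel $q$ such that for all $\mu\in\Theta$

$$b(q)+\|q\|_\mu\le CV_T(g,\mu)\le CV_{T/2}(g,\mu).$$

The last step uses $f_T\le2f_{T/2}$. Since $\Delta_T\asymp\rho$ by (4.8), these inequalities give the bounds for $\Delta_T$. With (2.2) they give the bounds for $\Delta_T^*$. Finally, condition (3.1) is a restatement of $\kappa_T=O(T^{-1/2})$. □

*Proof of Theorem 3.4* In this proof constants depend only on $\gamma$, and $T\ge1$. The function $p_\nu$ is even and $\pi$-periodic, $p_\nu\ge1$, and its integral over a period does not depend on $\nu$. Let $p_{\nu,T}$ be its local average at resolution $1/T$.

*The assumptions.* Let $d(\lambda)$ be the distance from $\lambda$ to $z+\pi\mathbb Z$. The local average of $|\sin(\lambda-z)|^{-\gamma}$ is of order $(T^{-1}+d(\lambda))^{-\gamma}$. Moreover,

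$$|\sin(\lambda'-z)|\le d(\lambda')\le(T^{-1}+d(\lambda))(1+T|\lambda-\lambda'|).$$

Raising to the power $-\gamma$ and integrating in $\nu$, we get

$$p_{\nu,T}(\lambda)\le C(1+T|\lambda-\lambda'|)^\gamma\,p_\nu(\lambda'). \tag{4.9}$$

The local average of $f_{\theta,\nu}$ satisfies $f_T\asymp p_{\nu,T}/(1+\lambda^2)$. Averaging (4.9) in $\lambda'$ therefore gives (1.2) with $N=3$.

The class is the image of a compact convex set under the affine, weakly continuous map $(\theta,\nu)\mapsto f_{\theta,\nu}$. Formula (4.10) below, with $k=1$, shows that $\Phi$ is well defined, affine and continuous.

*Upper bounds.* Let $k\ge0$ be a nonzero, even, $\pi$-periodic trigonometric polynomial. Put

$$g_k(\lambda)=A_k^{-1}(1+\lambda^2)\,k(\lambda)\psi(\lambda)\cos\lambda,\qquad A_k=\int_{-1}^1k(\lambda)\psi(\lambda)\cos\lambda\,d\lambda .$$

Since $\psi\ge\cos\frac14$ on $[-1,1]$, we have $A_k\ge c\int_{-1}^1k$.

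For every $\nu'$, the function $k(\lambda)p_{\nu'}(\lambda)\cos\lambda$ is $2\pi$-periodic with mean zero. By Poisson summation, the $2\pi$-periodization of $\psi$ is constant. Hence

$$\int g_k\,f_{\theta',\nu'}\,d\lambda=\theta'\quad\text{for all }\theta',\nu', \tag{4.10}$$

so that $b(g_k)=0$.

Take first $k=1$. By Minkowski's inequality, $\|g_kf_T\|_2\le C\|\psi p_{\nu,T}\|_2\le CT^{\gamma-1/2}$ for all $\nu$. Thus $\kappa_T^*\le CT^{\gamma-1}$ for large $T$.

Next fix $\nu$, put $n=\lfloor T/8\rfloor$, and take the Fejér mean

$$k(\lambda)=\int_{-\pi/2}^{\pi/2}\frac{F_n(x)}{p_\nu(\lambda-x)}\,dx,\qquad F_n(x)=\frac{\sin^2nx}{\pi n\sin^2x}.$$

The frequencies of $k$ are smaller than $T/4$, so $g_k\in\mathcal E_T$ for large $T$. On $[-\frac\pi2,\frac\pi2]$ we have $F_n(x)\le CT(1+T|x|)^{-2}$. Since $\gamma<1$, (4.9) gives $k\,p_{\nu,T}\le C$.

For large $T$, the kernel $F_n$ has mass at least $\frac12$ on $[-\frac12,\frac12]$. Therefore

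$$\int_{-1}^1k\ \ge\ \frac12\int_{-1/2}^{1/2}\frac1{p_\nu}\ \ge\ \frac12\Big(\int_{-1/2}^{1/2}p_\nu\Big)^{-1}\ \ge\ c .$$

It follows that $\|g_kf_T\|_2\le C\|\psi\|_2$ at $f=f_{\theta,\nu}$. Thus $\kappa_T\le CT^{-1/2}$.

*Lower bounds.* Let $g\in\mathcal E_T$. If $b(g)>\frac14$, then $V_T(g,\mu)>\frac14$ for all $\mu$. Otherwise, comparing $\theta=0$ with $\theta=1$ gives $\int_{-1}^1|g|\ge\frac12$, and hence $\int_{-1}^1g^2\ge\frac18$. Since $f_T\ge c$ on $[-1,1]$, we obtain $\kappa_T\ge cT^{-1/2}$.

In the second case there is also a point $z\in[-1,1]$ such that the integral of $g^2$ over $[z-T^{-1},z+T^{-1}]$ is at least $c/T$. For $\nu=\frac12(\delta_z+\delta_{-z})$ we have $f_T\ge cT^\gamma$ on this interval. So $\|gf_T\|_2\ge cT^{\gamma-1/2}$, and $\kappa_T^*\ge cT^{\gamma-1}$.

Theorem 3.2 now gives both rates. □

*Proof of Theorem 3.5* Here the constants are absolute.

*The modulus.* Let $\Sigma=\Sigma(t,S)$ and $\Sigma'=\Sigma(t',S')$ give laws at total variation distance at most $\frac12$. Their Hellinger affinity is then at least $\frac12$. It equals

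$$\prod_i\Big(\frac{2\sqrt{\beta_i}}{1+\beta_i}\Big)^{1/2},$$

where the $\beta_i$ are the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Each factor is at least $\frac12$, so the $\beta_i$ lie in a fixed compact subset of $(0,\infty)$. Taking logarithms then gives $\sum_i(\beta_i-1)^2\le C$.

Let $E$ be the span of the eigenvectors of $nS$ with eigenvalues at most $2$. Then $\dim E\ge n/2$. The space $E\oplus E$ is invariant under $\Sigma$, and $\Sigma\preceq4\,\mathrm{Id}$ on it. So the compression of $\Sigma'-\Sigma$ to $E\oplus E$ has Hilbert–Schmidt norm at most $C$. The two diagonal blocks of this compression differ by $(t'-t)\mathrm{Id}_E$. Hence $|t'-t|\le Cn^{-1/2}$.

*The risk.* For $t=0$ and $t=1$ take the prior $S=\frac12\Pi$, where $\Pi$ is a uniformly distributed orthogonal projection of rank two. Write the observation as $(X_1,X_2)$. Both mixture laws are invariant under simultaneous orthogonal transformations of $X_1$ and $X_2$. Their total variation distance therefore equals the distance between the corresponding laws of the normalized Gram matrix

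$$G=n^{-1}(X_i\cdot X_j)_{i,j=1,2}.$$

Decompose the vectors along the range and the kernel of $\Pi$. This gives $G=G_1+G_2$, with independent terms whose laws do not depend on $\Pi$.

The matrix $G_1$ is Wishart with two degrees of freedom and scale matrix $\operatorname{diag}(\frac12+\frac{1+t}n,\ \frac12+\frac1n)$. It converges in total variation to a Wishart matrix $G_0$. The law of $G_0$ does not depend on $t$ and has a positive density on the cone of positive definite $2\times2$ matrices. The matrix $G_2$ converges in probability to $\operatorname{diag}(1+t,1)$.

Translation is continuous in $L^1$, so $G$ converges in total variation to $G_0+\operatorname{diag}(1+t,1)$. The limits for $t=0$ and $t=1$ are not mutually singular. The argument of Proposition 2.1, applied to the two mixtures, bounds the minimax risk away from zero. □

## References

1. Cai, T.T., Low, M.G.: Nonquadratic estimators of a quadratic functional. Ann. Stat. **33**, 2930–2956 (2005)
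2. Carroll, R.J., Cline, D.B.H.: An asymptotic theory for weighted least-squares with weights estimated by replication. Biometrika **75**, 35–43 (1988)
3. Donoho, D.L.: Statistical estimation and optimal recovery. Ann. Stat. **22**, 238–270 (1994)
4. Donoho, D.L., Liu, R.C.: Geometrizing rates of convergence, II, III. Ann. Stat. **19**, 633–667, 668–701 (1991)
5. Dym, H., McKean, H.P.: Gaussian Processes, Function Theory, and the Inverse Spectral Problem. Academic Press, New York (1976)
6. Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA **39**, 42–47 (1953)
7. Fuller, W.A., Rao, J.N.K.: Estimation for a linear regression model with unknown diagonal covariance matrix. Ann. Stat. **6**, 1149–1158 (1978)
8. Ginovyan, M.S.: On Toeplitz type quadratic functionals in Gaussian stationary process. Probab. Theory Relat. Fields **100**, 395–406 (1994)
9. Ginovyan, M.S.: Efficient estimation of spectral functionals for continuous-time stationary models. Acta Appl. Math. **115**, 233–254 (2011)
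10. Golubev, G.K., Nussbaum, M., Zhou, H.H.: Asymptotic equivalence of spectral density estimation and Gaussian white noise. Ann. Stat. **38**, 181–214 (2010)
11. Gröchenig, K.: Reconstruction algorithms in irregular sampling. Math. Comput. **59**, 181–194 (1992)
12. Has'minskii, R.Z., Ibragimov, I.A.: Asymptotically efficient nonparametric estimation of functionals of a spectral density function. Probab. Theory Relat. Fields **73**, 447–461 (1986)
13. Ibragimov, I.A., Khas'minskii, R.Z.: On nonparametric estimation of the value of a linear functional in Gaussian white noise. Theory Probab. Appl. **29**, 18–32 (1985)
14. Juditsky, A., Nemirovski, A.: Nonparametric estimation by convex programming. Ann. Stat. **37**, 2278–2300 (2009)
15. Juditsky, A., Nemirovski, A.: Estimating linear and quadratic forms via indirect observations. arXiv:1612.01508
16. Mastroianni, G., Totik, V.: Weighted polynomial inequalities with doubling and $A_\infty$ weights. Constr. Approx. **16**, 37–71 (2000)
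17. Polyanskiy, Y., Wu, Y.: Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616
18. Stein, M.L.: Interpolation of Spatial Data: Some Theory for Kriging. Springer, New York (1999)
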